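# When Do Better Workers Use Fewer Hints? Payment Mechanisms for Quality Detection in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hint-guided crowdsourcing lets workers pay for help and regards those who ask least as the best. We study when this inference is valid, for Bayesian workers who maximize expected pay and whose knowledge is independent of the hints given the true label. Under the original payment mechanism it can fail even with a perfect hint.

Our main theorem concerns mechanisms that combine a fixed loss with a random price per hint, where some hint can be sold and the price distribution has at most linear mass near zero. Better-informed workers open no more hints, for every prior and every adaptive coarse-to-fine hint system, exactly when two conditions hold. The price density must be nonincreasing over the prices anyone would pay, and a weighted curvature of the Bayes risk must be concave. The second condition also characterizes the decision problems whose value of information is submodular for all conditionally independent tests. No nontrivial bounded loss satisfies it.

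By randomizing the loss, we nevertheless obtain bounded payments under which the expected number of hints equals a conditional mutual information. For a single hint, we also repair the original multiplicative mechanism for any number of labels. With two labels, we make hint frequency exactly proportional to the worker's error rate.

## 1 Introduction

A requester who collects labels from a crowd wants to know whose labels to trust. Gold standard questions answer this, but they are expensive. Han et al. (2018) proposed a cheaper source of evidence. Their interface offers a hint at a cost, and workers are ranked by how rarely they take it. This statistic is available on every question, including those whose answer nobody knows.

Han et al. support the ranking by experiments. They do not prove that it is correct, and in general it is not. Suppose that the answer is "A" with probability 0.7. A novice who knows nothing more is confident enough to answer directly. An expert knows that the answer is "A" on half of the questions, and gives "A" probability 0.4 on the rest. The expert is more accurate, yet she is the only one who takes hints.

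The underlying difficulty is that knowing more can make further information more valuable. We therefore ask which payments make the demand for information fall as knowledge grows, when the requester knows neither the prior nor how informative the hints are.

**Table 1.** Comparison of mechanisms under Assumptions 1 and 2. All four have bounded payments.

| Mechanism | Labels | Hints | Wrong answer forfeits bonus | Expected hint count |
|---|---|---|---|---|
| Han et al. | 2 | one | yes | can reverse the ranking |
| Algorithm 1 | any | many, adaptive | no | conditional mutual information |
| Theorem 3(C) | any | one | yes | nonincreasing in knowledge |
| Theorem 4(A) | 2 | one | yes | proportional to error rate |

We make four contributions.

- We characterize the regular fee mechanisms (Section 3.3) that detect quality, for any number of labels and adaptively chosen hints (Theorem 1).
- We characterize the losses whose value of information is submodular for all conditionally independent tests (Proposition 2). If such a loss distinguishes every pair of labels, it contains a positive multiple of the logarithmic loss (Corollary 1).
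- We give a bounded mechanism that elicits the worker's posterior and whose expected hint count is a mutual information (Theorem 2).
- For one hint and multiplicative payments, we identify two obstructions to detection and give a mechanism that avoids both (Theorem 3). Ranking by accuracy for all hints is possible with two labels and impossible with more (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Literature

### 2.1 Post-Processed Approach

Worker quality can be inferred from agreement after labels have been collected (Dawid and Skene 1979; Joglekar et al. 2013). These methods compare several workers on common questions. A hint count needs no such overlap.

### 2.2 Pre-Processed Approach

Shah and Zhou (2015, 2016) designed multiplicative payments for skipping, confidence levels and self-correction. Han et al. (2018) adapted this form to one hint and two labels. They listed multiple choices and coarse-to-fine hints as future work. We study their goal of quality detection in both settings.

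### 2.3 Demand for Information

Information need not have diminishing returns (Radner and Stiglitz 1984; Keppo et al. 2008). For conditionally independent tests, its value is submodular under the logarithmic loss but not under all losses (Krause and Guestrin 2005, 2009). Börgers et al. (2013) ask which signals are substitutes in every decision problem. Chen and Waggoner (2016) develop substitutes for a given decision problem, with applications to prediction markets and test selection. Shah et al. (2026) show that with finitely many actions, substitution requires crossing a decision boundary. Dependence on the prior, and expansions for weak signals, are also studied for information costs (Bloedel and Zhong 2020; Denti et al. 2022).

We know of no earlier necessary and sufficient condition on the loss like Proposition 2, and no characterization for the number of adaptively purchased signals like Theorem 1.

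Several of our tools are classical. Random prices go back to Becker et al. (1964), and identity (1) below is an envelope formula (Milgrom and Segal 2002). A nonincreasing density plays a related role in Hildenbrand (1983). The stakes in Theorem 3(C) are those of the logit model (McFadden 1974). Theorem 4(A) uses the Pareto aggregation idea of Houthakker (1955).

## 3 Problem Setup

### 3.1 Hybrid-stage Setting

A question has a true label $Y\in\{1,\dots,k\}$, $k\ge2$, drawn from a prior in the simplex $\Delta$ with vertices $e_y$. An *experiment* $E$ is a finite family of likelihood vectors $p_s$, where $p_s(y)=\Pr(s\mid Y=y)$. We write $x\circ p$ for the coordinatewise product and $\|x\|=\max_y x_y$.

A *hint system* is a list $H=(H_1,\dots,H_m)$ of finite-valued hints, with an arbitrary joint law given $Y$, and a partial order on them. A hint can be opened once its predecessors have been opened. A chain of hints, running from coarse to fine, is a *ladder*.

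In the main stage the worker observes a finite-valued private signal $S$ and forms the posterior $q_S$. She then opens hints one at a time, choosing adaptively, and stops whenever she wishes to report. Her unaided error rate is $\mathrm{err}(S)=1-\mathbb E\|q_S\|$. A worker $S'$ is *better informed* than $S$ if $S$ can be simulated from $S'$ (Blackwell 1953).

### 3.2 Model Assumption

**Assumption 1.** There are $N$ independent questions, and a hidden, uniformly random set of $G\ge1$ of them is gold. The worker is Bayesian and maximizes her expected payment. Among optimal policies, she uses one with the fewest expected hints.

**Assumption 2.** The hints are independent of $S$ given $Y$, and their law given $Y$ is the same for all workers.

Some condition like Assumption 2 is needed. If the hint is written in a language that only the expert reads, only the expert will pay for it.

### 3.3 Payment Mechanism

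Random terms of payment are drawn independently for each question and shown in the main stage. We consider two families.

**Fee mechanisms.** A worker who opens $j$ hints and reports $r$ on a gold question is charged $\ell(r,Y)+cj$. The report set is arbitrary, $\ell$ takes values in $[0,\infty]$, and the price $c>0$ is random. The Bayes risk
$$U(q)=\min_r\sum_y q_y\,\ell(r,y)$$
is concave. We assume that it is attained, finite, continuous and not identically zero, and we normalize $U(e_y)=0$. Put $M=\max_\Delta U$ and $F(t)=\Pr(c<t)$.

The mechanism is *regular* if $F(M)>0$ and $F(t)\le Ct$ for some constant $C$. The first condition says that some hint can be sold. The second holds for a fixed price, for any finite price list and for any bounded density.

**Multiplicative mechanisms.** There is one hint, and the report is a label. A correct answer $y$ earns the factor $a_y$ if given directly and $b_y$ if given after the hint, where $0<b_y<a_y$. A wrong answer earns $0$. The vectors $a,b$ may be random. We always rescale both so that $\|a\|=1$, which affects no decision. The payment is $\mu_{\min}$ plus $\mu_{\max}-\mu_{\min}$ times the product of the factors on gold questions.

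We call $a$ the *stakes*, and speak of a *common discount* $h$ if $b=ha$. Han et al. use equal stakes and a fixed discount. Every mechanism of this family satisfies their mild no-free-lunch axiom.

Whether charges are summed or factors multiplied, the worker solves each question separately (Appendix A.1). From now on we consider one question.

## 4 Quality-detecting Payment Mechanisms

### 4.1 Design Principles

**Definition 1 (Quality Detection).** A mechanism *detects quality* if, for every prior and every hint system it admits, a better-informed worker opens no more hints in expectation than a less-informed one.

This is a minimal requirement, since it compares two workers only when one is at least as good in every decision problem.

Let $\chi(q)$ be the expected number of hints opened from the main-stage belief $q$, averaged over the terms of payment. By Assumption 2, worker $S$ opens $\mathbb E\chi(q_S)$ hints on average.

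**Proposition 1.** *Under Assumptions 1 and 2, a mechanism detects quality if and only if $\chi$ is concave on $\Delta$ for every hint system it admits.*

### 4.2 Pricing Constraints

Extend $U$ to $\mathbb R_+^k$ by $U(tq)=tU(q)$. The value of an experiment is
$$V_E(x)=U(x)-\sum_s U(x\circ p_s)\ \ge 0 .$$

**Definition 2 (Concave Curvature).** $U$ has *concave curvature* if it is $C^2$ on $(0,\infty)^k$ and, for every $v\in\mathbb R^k$, the function
$$J_v(x)=-\sum_{i,j}v_iv_j\,x_ix_j\,\partial_i\partial_jU(x)$$
is concave there.

For $k=2$, with $q$ the probability of the first label, this says that $q^2(1-q)^2|U''(q)|$ is concave on $(0,1)$.

**Proposition 2.** *For a Bayes risk $U$ as in Section 3.3, the following are equivalent.*

*(A) $U$ has concave curvature.*

*(B) $V_E$ is concave for every experiment $E$.*

*(C) For every prior and every finite family of tests that are independent given $Y$, the expected reduction in Bayes risk is a submodular function of the set of tests observed.*

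Conditions (B) and (C) assume no smoothness. We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, a regular fee mechanism detects quality if and only if*

*(A) $F$ is concave on $[0,M]$, and*

*(B) $U$ has concave curvature.*

*Both conditions remain necessary if only hint systems made of at most two ladders are considered.*

Condition (A) says that prices below $M$ have a nonincreasing density. It excludes fixed prices and finite price lists, whatever the loss. Condition (B) can be checked directly.

- The logarithmic loss has risk $\mathrm{Ent}(q)=-\sum_y q_y\ln q_y$. Here $J_v(x)=\min_t\sum_y x_y(v_y-t)^2$ is a minimum of linear functions, so (B) holds.
- The risk $(\sum_y x_y^\alpha)^{1/\alpha}-\sum_y x_y$, with $0<\alpha<1$, has
$$J_v(x)=(1-\alpha)\min_t\Big(\sum_y x_y^\alpha\Big)^{\frac{1-\alpha}{\alpha}}\sum_y x_y^\alpha(v_y-t)^2 .$$
For each $t$ this is a weighted geometric mean of two concave functions, so (B) holds. The case $k=2$, $\alpha=1/2$ is the exponential loss of boosting.
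- The zero-one, Brier and spherical losses fail (B), by the next result.

**Corollary 1.** *Let $U$ have concave curvature. Then $\ell$ is unbounded. If moreover $U$ does not vanish identically on any edge of $\Delta$, then $U-\kappa\,\mathrm{Ent}$ is concave for some $\kappa>0$.*

Concave functions are the risks of proper losses (Savage 1971). So, on interior beliefs, a valid loss that distinguishes every pair of labels is equivalent to a positive multiple of the logarithmic loss plus another proper loss.

### 4.3 Proposed Payment Mechanism

A platform cannot impose unbounded fines. Algorithm 1 avoids them by drawing a bounded loss at random and matching the price range to it.

> **Algorithm 1: Information-metering payment mechanism**
>
> **For each question:**
>
> 1. Draw $\lambda>0$ with density $M_\lambda/\ln k$, where $M_\lambda=\dfrac{k-1}{(1+\lambda)(1+k\lambda)}$.
> 2. Draw $c$ uniformly from $(0,M_\lambda)$, and display $\lambda$ and $c$.
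> 3. The worker opens some number $j$ of the $m$ hints and reports $r\in\Delta$.
> 4. If the question is gold with label $y$, compute
> $$\ell_\lambda(r,y)=\sum_z\frac{r_z^2}{(r_z+\lambda)^2}+\frac{\lambda}{(r_y+\lambda)^2}-\frac1{1+\lambda},\qquad g=1-\frac{\ell_\lambda(r,y)+cj}{(m+1)k+1/\lambda}.$$
>
> **Payment:** $\mu_{\min}+(\mu_{\max}-\mu_{\min})\prod g$, with the product over the gold questions.

**Theorem 2.** *Under Assumption 1, Algorithm 1 pays an amount in $[\mu_{\min},\mu_{\max}]$, and the worker's unique optimal report is her posterior. For every prior, worker and hint system,*
$$\mathbb E[\text{number of hints opened}]=\frac{I(Y;H\mid S)}{\ln k}.$$
*If Assumption 2 also holds, Algorithm 1 detects quality.*

*Remark 1.* Here $H$ is the whole hint system, including the hints left unopened. The expected count therefore does not depend on how the designer cuts the same content into levels. Its average over $N$ identically distributed questions has standard deviation at most $m/(2\sqrt N)$, even when $G=1$.

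### 4.4 Compatible and Incompatible Multiplicative Mechanisms

We return to the original interface, with one button for each label and one for the hint.

**Theorem 3.** *Under Assumptions 1 and 2, consider multiplicative mechanisms with a common, possibly random, discount $h$.*

*(A) If $\max_y a_y/\min_y a_y$ is bounded by a constant, the mechanism detects quality only if no hint is ever opened.*

*(B) If $k\ge3$ and $1/(k-1)<\operatorname{ess\,sup}h<1$, the mechanism does not detect quality, whatever the joint law of $a$ and $h$.*

*(C) Let $a_y\propto1/\xi_y$ for independent standard exponentials $\xi_y$, and let $1/h$ be independent of them and uniform on $[1,k]$. This mechanism detects quality for every $k$. For the hint $E=(p_s)$,*
$$\chi(q)=\frac1{k-1}\left[\sum_s\Big(1+\int_0^1\ln\sum_y q_y\max\{t,p_s(y)\}\,dt\Big)-1\right].$$

The parameter $T=3/4$ of Han et al. gives $h=(\sqrt5-1)/2>1/2$. By (B), no choice of stakes makes that discount detect quality on questions with three or more choices.

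A requester may want more than Definition 1. Say that a mechanism *ranks by accuracy* if, for every prior and every single hint, a worker with a smaller error rate opens the hint no more often.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(A) Let $k=2$ and $h\in(1/2,1)$. There is a multiplicative mechanism with $b_y\le ha_y$ such that, for every hint $E$, prior and worker,*
$$\Pr(\text{the hint is opened})=\alpha_E\cdot\mathrm{err}(S).$$
*The constant $\alpha_E$ depends on neither the prior nor the worker. It is positive exactly when the hint alone has accuracy above $1/(2h)$ under the uniform prior.*

*(B) Let $k\ge3$. If a fee or multiplicative mechanism ranks by accuracy, then no single hint is ever opened under it.*

The mechanism in (A) does not depend on $E$. Its discount varies with the label, and it is given explicitly in Appendix A.7.

*Remark 2.* With unequal stakes, the worker chooses the label with the largest stake-weighted probability. This need not be her most likely label. Algorithm 1 has no such distortion, but it needs a probability report and gives up the no-free-lunch axiom.

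## 5 Numerical Example

Table 2 evaluates the formulas above for the two workers of Section 1, with one hint that reveals the answer. The reversal under Han et al.'s mechanism also occurs under their own behavioral rule, which at $T=3/4$ takes the hint for beliefs between about 0.31 and 0.69.

**Table 2.** Error rate and probability of opening the hint.

| | Novice | Expert |
|---|---|---|
| Error rate | 0.30 | 0.20 |
| Han et al., $T=3/4$ | 0 | 0.50 |
| Algorithm 1 | 0.88 | 0.49 |
| Theorem 3(C) | 0.35 | 0.19 |
| Theorem 4(A) | $0.30\,\alpha_E$ | $0.20\,\alpha_E$ |

## 6 Conclusions

Whether hint counts reveal quality depends on the payment. In our Bayesian model, a regular fee mechanism detects quality exactly when its price distribution and its curvature are both concave. Randomizing the loss or the stakes makes detection compatible with bounded payments.

Several questions remain. First, Theorem 1 does not classify irregular price distributions, or all mechanisms that randomize the loss and the price jointly. Second, we have not optimized the strength of the incentives for a given budget. Finally, our workers are calibrated and care only about the present payment. Workers who avoid hints to improve their future ranking require a dynamic model.

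## Appendix: Proofs

We use two standard facts. A nonnegative concave function that vanishes at a relative interior point of its domain vanishes everywhere. A concave function that is homogeneous of degree one is superadditive.

### A.1 Reduction to One Question and Proof of Proposition 1

The reduction is immediate for summed charges. For products, averaging over the gold set gives a polynomial in the $N$ factors that is affine in each and has nonnegative coefficients. Replace each factor by its optimal conditional expectation given the current state of its question. Each step of the worker changes only one of these values, so by independence the polynomial is a supermartingale. The values stay positive under optimal play. Hence it is a martingale exactly when each step is optimal for its own question.

Suppose that $S$ is simulated from $S'$. Then $\mathbb E[q_{S'}\mid S]=q_S$, so concavity of $\chi$ gives $\mathbb E\chi(q_{S'})\le\mathbb E\chi(q_S)$.

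Conversely, take the prior $tq+(1-t)q'$. Some worker has the posteriors $q$ and $q'$ with probabilities $t$ and $1-t$. Comparing her with an uninformed worker gives the concavity inequality. ∎

### A.2 Proof of Proposition 2

**(B) ⇔ (C).** The marginal value of a test $E$ after observing tests $S$ is $\mathbb EV_E(q_S)$. Apply the argument of Proposition 1 to $V_E$.

**(A) ⇒ (B).** Suppose that all $p_s$ are strictly positive, and let $x>0$. Then
$$\frac{d^2}{d\varepsilon^2}V_E(x+\varepsilon\,x\circ v)\Big|_{\varepsilon=0}=-J_v(x)+\sum_sJ_v(x\circ p_s)\le0,$$
because $J_v$ is superadditive and $\sum_s x\circ p_s=x$. Every direction has the form $x\circ v$, so $V_E$ is concave. Continuity of $U$ extends this to all $E$ and to the boundary.

**(B) ⇒ (A).** Let $V^\varepsilon$ be the value of the experiment with likelihoods $(\mathbf 1\pm\varepsilon v)/2$:
$$V^\varepsilon(x)=U(x)-\tfrac12U(x+\varepsilon\,x\circ v)-\tfrac12U(x-\varepsilon\,x\circ v).$$
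Pair this with a test function on $(0,\infty)^k$, change variables, and expand in $\varepsilon$. This shows that $2V^\varepsilon/\varepsilon^2\to J_v$, with $J_v$ understood as a distribution.

Each $V^\varepsilon$ is concave, so $J_v$ has a negative semidefinite distributional Hessian. It is therefore a concave function, and in particular continuous. The choices $v=e_i$ and $v=e_i+e_j$ show that all second distributional derivatives of $U$ are continuous. Thus $U$ is $C^2$. ∎

### A.3 Proof of Theorem 1

There are finitely many deterministic policies $\sigma$ for opening hints. Let $n_\sigma(q)$ be the expected number opened, which is linear in $q$. Let $p_\omega$ be the likelihood vector of a terminal history $\omega$ of $\sigma$. The least expected charge at price $c$ is
$$W_c(q)=\min_\sigma\Big\{c\,n_\sigma(q)+\sum_\omega U(q\circ p_\omega)\Big\}.$$
This is concave and piecewise linear in $c$. By the tie-breaking rule, its right derivative $N_c(q)$ is the expected number of hints opened. Hence
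$$\int_0^tN_c(q)\,dc=W_t(q)-W_0(q).\tag{1}$$
At $c=0$ it is optimal to open everything. For $c\ge M$ we have $W_c=U$ and $N_c=0$.

**Sufficiency.** Let $E_\omega$ be the experiment that reveals all remaining hints after $\omega$. Define it arbitrarily for labels with $p_\omega(y)=0$. Then
$$W_t(q)-W_0(q)=\min_\sigma\Big\{t\,n_\sigma(q)+\sum_\omega V_{E_\omega}(q\circ p_\omega)\Big\}.$$
By (B) and Proposition 2, this is a minimum of concave functions of $q$, so it is concave.

By (A) and regularity, the price has a bounded nonincreasing density on $(0,M)$. Write this density as $\nu((c,M])$ for a finite measure $\nu$ on $(0,M]$. By (1) and Fubini's theorem,
$$\chi(q)=\int\big(W_t(q)-W_0(q)\big)\,\nu(dt).$$
So $\chi$ is concave, and Proposition 1 applies.

**Necessity of (A).** We construct two ladders of almost equal expected length. The price at which the worker switches between them moves very quickly with her belief, and this isolates the shape of $F$.

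Choose an interior belief $q^\circ$, a vector $z\in(0,1]^k$ and $\varepsilon\in(0,1)$. Put
$$L=U(q^\circ\circ z)>0,\qquad \underline c=\frac{L}{q^\circ\cdot z},\qquad \bar c=\frac{U(q^\circ)}{1+\varepsilon}.$$
We require that $\underline c<\bar c$ and that $F$ be differentiable at $\bar c$. A monotone function is differentiable almost everywhere, so $\bar c$ can be arbitrarily close to $M$. Taking $z$ near a vertex makes $\underline c$ arbitrarily small. Also, $F$ is continuous at $0$ and left-continuous at $M$. It therefore suffices to show that $F$ is concave on $(\underline c,\bar c)$.

Choose $w\neq0$ with $w\cdot q^\circ=0$, so small that $p=\varepsilon\mathbf 1+w$ lies in $(0,1)^k$ and
$$U(q^\circ\circ p)/\varepsilon>\bar c.\tag{2}$$
Since $w$ is not constant, there is a vector $d$ with $\sum_y d_y=0$ and $w\cdot d=1$.

For small $\eta>0$, take two ladders of length two. In each, the second hint reveals $Y$. Given $Y=y$, the first hints are independent and behave as follows.

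- In ladder 1, the first hint shows "?" with probability $\varepsilon$, shows "!" with probability $\eta z_y$, and otherwise shows $y$.
- In ladder 2, the first hint shows "?" with probability $p_y$, and otherwise shows $y$.

After a first hint that leads to the posterior $q'$, the least further charge is $\min\{c,U(q')\}$.

Fix a compact interval $I\subset(L/\bar c,\;L/\underline c)$. For $t\in I$ put $q=q^\circ+\eta td$, so that $q\cdot p=\varepsilon+\eta t$. Then $W_c(q)$ is the least of $U(q)$ and the two quantities
$$c+\varepsilon\min\{c,U(q)\}+\eta\min\{c\,q\cdot z,\;U(q\circ z)\},\qquad c+\min\{c(\varepsilon+\eta t),\;U(q\circ p)\}.$$
For small $\eta$, uniformly in $t\in I$, three branches can be discarded.

- If $c\ge U(q)$, the first quantity is at least $U(q)$.
- The branch $(1+\varepsilon+\eta\,q\cdot z)c$ exceeds $(1+\varepsilon+\eta t)c$, because $t<L/\underline c=q^\circ\cdot z$.
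- If $c(\varepsilon+\eta t)\ge U(q\circ p)$, the second quantity is at least $\big(1+\frac1{\varepsilon+\eta t}\big)U(q\circ p)$. This exceeds $U(q)$ by (2).

What remains is
$$W_c(q)=\min\big\{(1+\varepsilon+\eta t)c,\ \ (1+\varepsilon)c+\eta U(q\circ z),\ \ U(q)\big\}.$$
Since $L/t<\bar c$, all three lines are active for small $\eta$, in this order as $c$ grows. Reading off their slopes gives
$$\chi(q)=(1+\varepsilon)\,F\!\Big(\frac{U(q)-\eta U(q\circ z)}{1+\varepsilon}\Big)+\eta t\,F\!\Big(\frac{U(q\circ z)}t\Big).$$

By Proposition 1, $[\chi(q)-(1+\varepsilon)F(\bar c)]/\eta$ is concave in $t\in I$. Let $D$ be the one-sided derivative of $U$ at $q^\circ$ in the direction $d$. As $\eta\downarrow0$, this function converges to
$$F'(\bar c)\,(tD-L)+tF(L/t)$$
whenever $F$ is continuous at $L/t$. Thus $\psi(t)=tF(L/t)$ satisfies the concavity inequality outside a countable set. Being right-continuous, $\psi$ is concave on $(L/\bar c,L/\underline c)$. Its perspective $F(c)=(c/L)\,\psi(L/c)$ is then concave on $(\underline c,\bar c)$.

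**Necessity of (B).** By (A) and regularity, $f_0=\lim_{t\downarrow0}F(t)/t$ exists and lies in $[F(M)/M,\,C]$. Take a ladder of $n-1$ uninformative hints followed by an experiment $E$. The worker opens all $n$ hints if $nc<V_E(q)$, and none otherwise. Hence $nF(V_E/n)$ is concave. Its limit $f_0V_E$ is concave as well, and Proposition 2 gives (B). ∎

### A.4 Proof of Corollary 1

The Hessian of $U$ is negative semidefinite and not identically zero. So $J_{e_i}\not\equiv0$ for some $i$, and $J_{e_i}$ is then positive everywhere. On the line where $x_i=t\in(0,1)$ and all other coordinates are $1$, concavity and nonnegativity give $J_{e_i}(x)\ge tJ_{e_i}(\mathbf 1)$. Therefore $-\partial_i^2U\ge J_{e_i}(\mathbf 1)/t$, and $\partial_iU\to\infty$ as $t\downarrow0$. A loss bounded by $B$ would force $\partial_iU\le B$.

For the second claim, Proposition 2(B) passes to each edge $\{i,j\}$. The restriction of $U$ to that edge thus has concave curvature, which is positive by hypothesis. Hence
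$$2V^\varepsilon(e_i+e_j)/\varepsilon^2\to\kappa_{ij}(v_i-v_j)^2\quad\text{for some }\kappa_{ij}>0 .$$
The function $V^\varepsilon$ is nonnegative and superadditive, so $V^\varepsilon(q)\ge\min\{q_i,q_j\}V^\varepsilon(e_i+e_j)$. In the limit, for interior $q$,
$$J_v(q)\ge\kappa_{ij}\min\{q_i,q_j\}(v_i-v_j)^2 .$$
The corresponding curvature of $\mathrm{Ent}$ is $\sum_{i<j}q_iq_j(v_i-v_j)^2$, and $\sum_{i<j}\max\{q_i,q_j\}\le k-1$. So $U-\kappa\,\mathrm{Ent}$ is concave for $\kappa=\min_{i<j}\kappa_{ij}/(k-1)$. ∎

### A.5 Proof of Theorem 2

The function
$$U_\lambda(q)=\sum_y\frac{q_y}{q_y+\lambda}-\frac1{1+\lambda}$$
is strictly concave on $\Delta$, vanishes at the vertices, and has maximum $M_\lambda$ at the uniform belief. Its tangent plane at $r$, evaluated at $e_y$, is $\ell_\lambda(r,y)$. Hence $\ell_\lambda$ is nonnegative and strictly proper, with Bayes risk $U_\lambda$. Since $\ell_\lambda<k+1/\lambda$ and $cj\le mk$, every factor $g$ lies in $(0,1]$.

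Next,
$$\int_0^\infty U_\lambda(q)\,d\lambda=\sum_y q_y\int_0^\infty\Big(\frac1{q_y+\lambda}-\frac1{1+\lambda}\Big)d\lambda=\mathrm{Ent}(q).$$
At the uniform belief this shows that $M_\lambda/\ln k$ is a probability density.

Conditionally on $S$, the hints form a hint system, whether or not Assumption 2 holds. By (1), the expected count given $\lambda$ is
$$\big(\mathbb EU_\lambda(q_S)-\mathbb EU_\lambda(q_{S,H})\big)/M_\lambda .$$
Integrating against $M_\lambda/\ln k$ gives $I(Y;H\mid S)/\ln k$.

Under Assumption 2, $\chi\ln k$ is the value of the experiment $H$ for the risk $\mathrm{Ent}$. It is concave by Proposition 2. ∎

### A.6 Proof of Theorem 3

Put $\Phi_E(x)=\sum_s\|x\circ p_s\|$, so that $\|x\|\le\Phi_E(x)\le\sum_y x_y$. The worker opens the hint exactly when $\Phi_E(b\circ q)>\|a\circ q\|$.

**(A)** Suppose that the mechanism detects quality and that $E$ has positive likelihoods. At an interior $q$ close enough to $e_1$, we have $\Phi_E(a\circ q)=a_1q_1=\|a\circ q\|$ for all possible stakes. So $\chi(q)=0$, and concavity gives $\chi\equiv0$. The condition for opening is a strict inequality that is continuous in $E$. Fatou's lemma therefore extends $\chi\equiv0$ to every $E$.

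**(B)** Suppose that the mechanism detects quality. Let $n=k-1$, $h^*=\operatorname{ess\,sup}h$ and $A=(1+\delta)/h^*$. For small $\delta>0$ we have $1<A<n$. For each label $i$, define a hint $E_i$ with values $s\ne i$ by
$$p_s(s)=\frac An,\qquad p_s(i)=\frac1n,\qquad p_s(y)=\frac{n-A}{n(n-1)}\quad(y\neq s,i).$$

Write $x=a\circ q$. If some maximum $\|x\circ p_s\|$ is not attained at $y=s$, then
$$h\Phi_{E_i}(x)\le\frac{(n-1)(1+\delta)+h^*}{n}\,\|x\|<\|x\|$$
for small $\delta$. So, with $\rho=hA\le1+\delta$, the hint is opened exactly when $\frac\rho n\sum_{s\ne i}x_s>\|x\|$.

Take $r$ in the relative interior of the face opposite $e_i$, and put $\bar a=\frac1n\sum_{s\ne i}a_sr_s$. At the belief $(1-t)r+te_i$, the hint is opened exactly when the event
$$Q=\Big\{\rho\bar a>\max_{s\ne i}a_sr_s\Big\}$$
occurs and $t<\tau$, where $\tau=\rho\bar a/(\rho\bar a+a_i)$. Concavity gives $\chi((1-t)r+te_i)\ge(1-t)\chi(r)$. Integrating over $t\in[0,1]$,
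$$\mathbb E\big[(\tau-\tfrac12)\mathbf 1_Q\big]\ge0.\tag{3}$$

On $Q$ we have $1<\rho\le1+\delta$ and $a_sr_s=(1+O(\delta))\bar a$ for all $s\ne i$, with constants depending only on $k$. Since the $r_s$ sum to one, $1/\bar a=(1+O(\delta))\sum_{s\ne i}1/a_s$. Therefore, on $Q$,
$$\tau=\frac{1/a_i}{\sum_y1/a_y}+O(\delta).$$

Now integrate (3) over $r$, using Lebesgue measure in the logarithms of the ratios of its coordinates. In these coordinates, changing $a$ translates the set of $r$ for which $Q$ holds. The volume $\mathrm{vol}(\rho)$ of that set thus depends on neither $a$ nor $i$. It is bounded for small $\delta$. It is positive when $\rho>1$, an event of positive probability. Summing over the $k$ choices of $i$ yields
$$0\le\big(1-k/2+O(\delta)\big)\,\mathbb E\,\mathrm{vol}(\rho),$$
which is false for $k\ge3$ and small $\delta$.

**(C)** Let $x_y=q_y/\xi_y$. Since $\Phi_E(x)/\|x\|\in[1,k]$ and $1/h$ is uniform on this interval,
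$$(k-1)\chi(q)=\sum_s\mathbb E\frac{\|x\circ p_s\|}{\|x\|}-1 .$$
Fix $p=p_s$ and put $g(t)=\sum_y q_y\max\{t,p(y)\}$. On the support of $q$, the variables $1/x_y$ are independent exponentials with rates $q_y$. Condition on the index $y$ and the value $w$ of their minimum. For all but finitely many $t\in(0,1)$,
$$\Pr\big(\|x\circ p\|\le t\|x\|\big)=\sum_{y:\,p(y)\le t}q_y\int_0^\infty e^{-w\,g(t)/t}\,dw=\frac{t\,g'(t)}{g(t)} .$$
Integrating by parts, using $g(1)=1$ and $t\le g(t)\le1$, we get
$$\mathbb E\frac{\|x\circ p\|}{\|x\|}=1-\int_0^1\frac{t\,g'(t)}{g(t)}\,dt=1+\int_0^1\ln g(t)\,dt .$$
This proves the formula. Each $g(t)$ is linear in $q$, so $\chi$ is concave. ∎

### A.7 Proof of Theorem 4

**(A)** Let $\varphi(\theta)=1/(1+e^{|\theta|})$. As a distribution,
$$\varphi-\varphi''=\varphi^2(3-2\varphi)+\tfrac12\delta_0 .$$
This is a positive measure of mass $\int\varphi=2\ln2$. Draw $\sigma$ from its normalization. Since $\frac12e^{-|\theta|}$ is the Green function of $1-d^2/d\theta^2$,
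$$\mathbb E\,e^{-|\theta-\sigma|}=\varphi(\theta)/\ln2.\tag{4}$$

Put $\gamma=(1,e^\sigma)$ and $\kappa=(1-h)/h$. Draw $u_1,u_2$ uniformly from $(0,1)$, independently of each other and of $\sigma$. The mechanism is
$$d_y=\kappa\gamma_y/u_y,\qquad a_y=\max\{d_y,\gamma_y\},\qquad b_y=h\,d_y .$$

No hint is opened at a vertex. For interior $q$, put $\Gamma=\|\gamma\circ q\|$ and $x=d\circ q/\Gamma$. The hint is opened exactly when $x$ lies in the open set
$$R_E=\big\{x>0:\ h\Phi_E(x)>\max\{1,x_1,x_2\}\big\},$$
which does not depend on $q$ or $\sigma$. Since $\Phi_E(x)\le x_1+x_2$, every $x\in R_E$ satisfies $h\min\{x_1,x_2\}>1-h$. That is, $R_E\subset(\kappa,\infty)^2$.

Given $\sigma$, the coordinates $x_y$ are independent. Because $\gamma_yq_y\le\Gamma$, their densities equal $\kappa\gamma_yq_y/(\Gamma x_y^2)$ throughout $(\kappa,\infty)$. With $\theta=\ln(q_1/q_2)$, it follows that
$$\Pr(x\in R_E\mid\sigma)=\beta_E\,\frac{\gamma_1q_1\gamma_2q_2}{\Gamma^2}=\beta_E\,e^{-|\theta-\sigma|},\qquad\beta_E=\kappa^2\int_{R_E}\frac{dx}{x_1^2x_2^2}.$$
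We have $\varphi(\theta)=\min\{q_1,q_2\}$. So (4) gives $\chi(q)=\alpha_E\min\{q_1,q_2\}$ with $\alpha_E=\beta_E/\ln2$. Averaging over $q_S$ proves the identity.

Finally, $\Phi_E(x)\le\|x\|\Phi_E(\mathbf 1)$, so $R_E$ is nonempty exactly when $h\Phi_E(\mathbf 1)>1$. The accuracy of the hint under the uniform prior is $\Phi_E(\mathbf 1)/2$.

**(B)** In both families, a single hint that cannot change the worker's belief is never opened. Suppose that the mechanism ranks by accuracy.

We claim that if $\chi(r)>0$ for some $r$, then $\chi(p)>0$ for every $p$ other than a vertex. Suppose instead that $\chi(p)=0$, and take the uniform prior. One worker sees "?" with likelihood vector $p$ and otherwise learns $Y$. She has a positive error rate and never opens the hint. Another sees "?" with likelihood vector $\varepsilon r$ and otherwise learns $Y$. For small $\varepsilon$ she is more accurate and sometimes opens the hint. This contradiction proves the claim.

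Now suppose that some hint is opened at some belief. By the claim, $\chi$ is positive at the midpoint of the edge $\{1,2\}$. Replace the law of the hint under label 3 by its law under label 1. This leaves $\chi$ unchanged on the edge $\{1,2\}$ and makes it zero on the edge $\{1,3\}$. The new hint contradicts the claim. ∎
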